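# Query Auditing for Protecting the Maximum: Tight Bounds on the Time to First Denial under Average Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thong and Buttyán introduced auditors that protect the maximum of bounded real values against average queries, and left open how the privacy margin trades off against utility. We determine this trade-off up to a constant factor, when utility is the time to the first denial. Measure the $n$ values from the lower end of their domain. Let their maximum be $M$, their sum at most $kM$ with $2\le k\le n$, and the margin $\varepsilon M$ with $\varepsilon\le1/4$. On every such data set, a randomized attacker who does not know the data forces every private auditor to deny within
$$O\Big(\log n+k\,\frac{\log\min\{n,k/\varepsilon\}}{\log k}\Big)$$
queries in expectation. If the margin is positive and $(1+\varepsilon)M$ is below the upper end of the domain, an efficient private auditor makes every attacker spend this order of queries on some such data set. In particular, the coin-weighing bound $\Theta(k\log n/\log k)$ governs the disclosure of the maximum of arbitrary nonnegative reals, without sparsity or integrality.

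**Keywords:** Privacy, query auditing, online auditor, utility, coin weighing, lower bound.

## 1 Introduction

An online auditor must refuse a query before the answers reveal a protected value. In the setting of Thong and Buttyán [16], the protected value is the maximum of a bounded data set, such as the peak of a series of blood pressure readings, and the queries are averages. They observe that a simulatable auditor in the full disclosure model must refuse everything. They therefore propose a non-simulatable auditor with a margin $d_{tr}$, and leave open how this margin should balance privacy and utility.

In this paper, we ask how long *any* auditor can postpone its first denial. The answer depends on the ratio $k$ of the sum to the maximum. A querier who knew the data could prove the value of the maximum with $O(k)$ queries, by packing the records into groups whose sums do not exceed it. A real attacker has to find such a proof, and binary search takes $O(k\log(2n/k))$ queries to do so.

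We show that the worst-case cost for a randomized attacker is $\Theta(k\log n/\log k)$, and we determine how it falls when the auditor keeps a margin. Dividing the margin by $k$ buys only $O(k)$ further queries in this bound. When $k\ge n^{\Omega(1)}$, the attacker is within a constant factor of one who knows the data. The main step is a procedure in which one query advances many searches that have reached different precisions.

We also show that the denials of the online auditor in [16] can disclose the maximum. Moreover, no auditor that keeps answering all clearly harmless queries can guarantee more than an exponentially small margin. We first give the model and review earlier work, and then present the auditor and the attack.

## 2 Query Auditing Problems

After a shift, the data set is a vector $x\in[0,\beta]^n$. We write $x(Q)=\sum_{i\in Q}x_i$, $S=x([n])$ and $M=\max_i x_i$. An AVG query on $Q$ is equivalent to asking for $x(Q)$, and answers are exact. Logarithms are to base 2. The results for the minimum follow by reflection.

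Let $A$ be the 0/1 matrix of the answered queries. The *feasible set* is $P=\{z\in[0,\beta]^n: Az=Ax\}$. Let $x^{opt}$ and $x^{low}$ be the largest and smallest values of $\max_i z_i$ on $P$.

**Definition 1** *The width of $P$ is $x^{opt}-x^{low}$. The answers fully disclose the maximum if the width is 0.*

An attacker also sees denials. A *transcript* lists the queries with their answers or denials. A data set is *compatible* with a transcript if the auditor, run on that data set and those queries, produces it with positive probability.

**Definition 2** *For $d>0$, an auditor is $d$-private if every transcript it can produce is compatible with two data sets whose maxima differ by at least $d$. It is 0-private if every such transcript is compatible with two data sets whose maxima differ.*

We measure utility by the index of the first denied query. For integers $2\le k\le n$ and for $0\le\varepsilon\le1/4$, put
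$$N=\min\{n,k/\varepsilon\},\qquad F(n,k,\varepsilon)=\log n+k\,\frac{\log N}{\log k},$$
where $N=n$ if $\varepsilon=0$. All implied constants are absolute.

## 3 Related Works

Kenthapadi, Mishra and Nissim [10] showed that denials leak information. Nabar et al. [15] studied the time to first denial for random sum queries. Interval disclosure is treated in [12], and auditing that accounts for the information in denials in [14]. These works protect individual values.

In coin weighing, a vector with at most $k$ nonzero entries is recovered from subset sums. Counting lower bounds go back to Erdős and Rényi [6], and constructions to Lindström [13] and Cantor and Mills [3]; see also Bshouty [1]. Bshouty and Mazzawi [2] obtain $O(k\log n/\log k)$ queries for $k$-sparse real vectors. These upper bounds do not apply here: all $n$ records may be nonzero, and the small ones may carry most of the sum.

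For such data, the dyadic search used for heavy hitters [4] takes $O(k\log(2n/k))$ subset sums. Indyk, Price and Woodruff [9] achieve adaptive sparse recovery with $O(k\log\log(n/k))$ measurements that have general real coefficients. We use their idea of shrinking a candidate set at a doubly exponential rate. We remove both the need for general coefficients and the doubly logarithmic cost per candidate. The first step borrows disjoint recovery sets from coding theory [8], and the second is in the spirit of superposition coding [5].

Lemma 2 below is a linear programming form of the rank bound of Fan and Hoffman [7], which Lavi [11] recently sharpened to a bin packing bound. Such bounds limit the length of a proof of the maximum. Our subject is the cost of finding one.

## 4 Our contributions

### 4.1 An online auditor and its utility

**I. Why a new auditor is needed:** Algorithm 2 of [16] answers when $|x^{opt}-M|>d_{tr}$ and $M$ exceeds every answer, including the current one, by more than $d_{tr}$. Take $\beta=100$, $d_{tr}=5$ and $x=(50,45,30,30)$. The queries $\{1,2,3,4\}$, $\{1,3,4\}$ and $\{3,4\}$ are answered, and they reveal $x_1=50$ and $x_2=45$.

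The query $\{2\}$ is now denied. It does not change $x^{opt}$, so the attacker knows that the second test failed, that is, $M\le45+5$. Hence $M=50$ is disclosed, contrary to Lemma 1 of [16].

**II. The proposed auditor:** Our auditor tests the width, which takes $n+1$ linear programs per query.

> **Algorithm 1: Online auditor with margin $0<d<\beta$**
>
> **if** an earlier query was denied **then** output DENY;
> **else if** the true answer would leave width at most $d$ **then** output DENY;
> **else** output the true answer.

**Lemma 1** *Algorithm 1 is $d$-private.*

*Proof.* Before the first denial, every point of the feasible set is compatible, and the width exceeds $d$. Let $P$ be the feasible set just before the first denial. Let $w(a)$ be the width of the slice of $P$ on which the denied query has answer $a$. Every slice with $w(a)\le d$ is compatible with the whole transcript.

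If all slices have this property, then all of $P$ is compatible. Otherwise $w$ takes a value above $d$ and a value at most $d$. It is continuous on the interval of possible answers, since the optimal value of a bounded linear program is continuous in the feasible right-hand side. So some slice has width exactly $d$, and this slice is compatible. □

**III. The utility of the auditor:** We begin with a bound for every data set.

**Lemma 2** *Let $A$ have $m$ rows, and let $y\ge0$, $c\ge0$ and $H\subseteq[n]$. If every $z\ge0$ with $Az=Ay$ has $z_i\le c$ for all $i\in H$, then $y(H)\le mc$.*

*Proof.* The vectors $z\ge0$ with $Az=Ay$ that agree with $y$ outside $H$ form a polytope. A vertex maximizing $z(H)$ has at most $m$ nonzero coordinates in $H$, so $y(H)\le z(H)\le mc$. □

Suppose that $M+d<\beta$ and that $m$ queries leave width at most $d$. Then
$$z\ge0\ \text{ and }\ Az=Ax\quad\Longrightarrow\quad \max_i z_i\le M+d. \tag{1}$$
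This is clear for $z\in P$. If $z\notin P$, the segment from $x$ to $z$ would contain a point of $P$ with maximum $\beta$, which is impossible. By Lemma 2, the first denial of Algorithm 1 therefore has index at least
$$S/(M+d). \tag{2}$$

**Theorem 1** *Let $2\le k\le n$, $M>0$ and $d=\varepsilon M$, where $0<\varepsilon\le1/4$ and $M+d<\beta$. For every randomized adaptive attacker there is a data set with maximum $M$ and $S\le kM$ on which, with probability at least $3/4$, the first denial of Algorithm 1 has index $\Omega(F(n,k,\varepsilon))$.*

*Proof.* We treat the two terms of $F$ separately and use the larger. By averaging, it suffices to consider deterministic attackers on random data. We let the attacker receive $m$ true answers and bound the probability that the width is then at most $d$.

For the first term, let one random record equal $M$ and the others 0. There are at most $2^m$ answer sequences. If two positions give the same sequence, the midpoint of their data sets is feasible, so the width is at least $M/2>d$. The probability is thus at most $2^m/n$, which is at most $1/4$ for $m\le\log n-2$.

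For the second term, let $\ell=\lfloor k/2\rfloor\ge k/3$ and $\eta=\ell M/n$. Choose a uniformly random $\ell$-set $T$, and put $x_i=M$ on $T$ and $x_i=\eta$ elsewhere. Then $\ell M\le S\le kM$. If $N\le k^8$, the term is $O(k)$ and (2) suffices.

Otherwise let $m=\lfloor \ell\log N/(4\log k)\rfloor$. The answer to $Q$ is determined by $|Q\cap T|$, so there are at most $(\ell+1)^m\le k^m\le N^{\ell/4}$ answer sequences. Each determines a matrix $A$, and hence the set
$$H=\{i:\ z_i\le\eta+d\text{ for all }z\ge0\text{ with }Az=A(\eta\mathbf 1)\}.$$
Lemma 2 gives $|H|/n\le m(1/n+\varepsilon/\ell)\le4m/N$. Since $N>k^8\ge256$, we have $4m\le N^{1/8}\log N\le N^{1/2}$.

If the width is at most $d$, then (1), applied to $x+z-\eta\mathbf1$, shows that $T\subseteq H$. A union bound over the answer sequences bounds the probability by $N^{\ell/4}N^{-\ell/2}\le1/4$. □

**IV. Answering after a denial:** Algorithm 1 stops at its first denial. An auditor could go on answering some queries, but it cannot answer all the clearly harmless ones.

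**Theorem 2** *Let $\beta=1$ and $n\ge4$. Suppose that a $d$-private auditor answers every query whose answer, together with the earlier answers, leaves width at least $1/4$. Then $d\le2^{-n/3}$.*

*Proof.* Let $p=\lfloor(n-1)/3\rfloor$, and choose distinct records $u_j,u'_j,v_j$ for $j\le p$, all different from record 1. Let $w$ equal $2^{j-p}$ at $u_j$ and $u'_j$, $-2^{j-p}$ at $v_j$, and 0 elsewhere. Consider the data sets with $x_1\in[0,1]$ and
$$x_i=\tfrac14+(y-\tfrac14)w_i\quad(i\ne1),\qquad y\in[0,\tfrac12].$$
In these, all records other than $x_1$ are at most $1/2$.

The first query is $\{1\}$. Let $E$ be the set of pairs $(x_1,y)$ on which it can be denied. Then $(1,0)\in E$, and $x_1>3/4$ throughout $E$.

Next ask $\{u_j,v_j\}$ and $\{u'_j,v_j\}$ for $j\le p$, $\{u_j,u'_j,v_{j+1}\}$ for $j<p$, and each unused record alone. Their answers leave exactly the above family feasible. Finally, ask the union of $\{1,u_p,u'_p\}$ with a subset of $\{u_1,\dots,u_{p-1}\}$. This reveals $x_1+cy$, where the subset selects one of $2^{p-1}$ different values $c\in[2,3)$.

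Fix $c$, and take a point of $E$ with $x_1+cy=a\le1$. The point $(0,a/c)$ gives the same answers to all queries after the first, and has maximum at most $1/2$. So, after the first denial, all these queries must be answered. By privacy, $E$ contains two points on the line $x_1+cy=a$ whose first coordinates differ by at least $d$. Let $a$ tend to its infimum. By compactness, $x_1+cy$ has two minimizers on the closure of $E$ whose first coordinates differ by at least $d$.

If $(x_1,y)$ and $(x_1',y')$ are minimizers for $c<c'$, the two minimality inequalities give $y'\le y$ and then $x_1\le x_1'$. We thus obtain $2^{p-1}$ intervals of length at least $d$ in $[3/4,1]$ with disjoint interiors. Hence $d\le2^{-p-1}\le2^{-n/3}$. □

### 4.2 An attack that limits every auditor

We now show that Theorem 1 cannot be improved. The attack uses only that the records are nonnegative. We describe its run on true answers.

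**I. Weighted queries:** A *weighted query* asks for $\sum_i w(i)x_i$ with integer weights in $[0,K]$. Many such queries can be simulated together at constant cost each.

**Lemma 3** *Any $B$ weighted queries with pairwise disjoint supports can be evaluated exactly from at most $2B+8K^2$ AVG queries.*

*Proof.* Choose a prime $q\in[K,2K]$. Process the queries in bundles of $q^2$, padding the last with zero queries. Index a bundle by the points $b\in\mathbb F_q^2$, and let $Y_{b,s}=\{i:w_b(i)\ge s\}$. We need $\sum_{s=1}^K x(Y_{b,s})$ for each $b$.

For each line $L$ of slope $s\in\{1,\dots,K\}$, query $\bigcup_{b\in L}Y_{b,s}$. For each point $b$, query the union of the sets $Y_{b',s}$, over all these slopes $s$ and all $b'\neq b$ on the line of slope $s$ through $b$. This union is disjoint, because two points lie on only one line.

Adding the answers for the $K$ lines through $b$ and subtracting the answer for $b$ gives the required value. A bundle costs $Kq+q^2\le2q^2$ queries. □

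**II. Sharing queries between searches:** Fix a known threshold $\theta>0$. A *group* is a set of records with known sum. It is *open* if its sum exceeds $\theta$, and *light* if its sum lies in $(\theta,2\theta]$. It is *regular* if none of its records exceeds $\theta$. Any partition of a light group has at most one open part. Put
$$W_1=2^8,\qquad W_{j+1}=W_j^2.$$

The idea is as follows. If a small random part of a regular group still has sum close to $\theta$, then it consists essentially of one record of value close to $\theta$. Its contribution to a weighted query is then almost an integer multiple of $\theta$. Different groups can therefore use different digits of the same answer.

**Lemma 4** *For every $J\ge1$, there is a randomized procedure that takes a batch of at most $J$ disjoint light groups and partitions each into groups. It always uses $O(J^2)$ weighted queries, supported on the batch and with weights at most $W_J^{11}$. If all groups of the batch are regular, then:*

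1. *The expected number of queries is $O(J)$.*
2. *Each group $G$ succeeds with probability at least $1/2$, meaning that it has no open part with more than $|G|/W_J$ records.*

*Proof.* Normalize $\theta=1$. Give each record $i$ 104 random bits and, for each *level* $j\le J$, thirteen random digits $g_{j,1}(i),\dots,g_{j,13}(i)\in\{0,\dots,W_j-1\}$. All choices are uniform and independent. A *$j$-cell* of a group is a class of its records that agree on the bits and on all digits of levels below $j$. Two records of a group share a $j$-cell with probability $(W_1\cdot W_1W_2\cdots W_{j-1})^{-13}=W_j^{-13}$.

*The procedure.* Split each group by the bits in turn, each time splitting only the open part. This takes at most 104 queries per group. If no open part remains, the group *retires*. Otherwise it *holds* its open 1-cell.

Then perform $2J-1$ steps of Algorithm 2. Unless it has retired, the $b$-th group occupies level $j$ in step $b+j-1$. Within a step, let $C_j$ be the set held at level $j$, and let
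$$s_j=x(C_j),\qquad a_j=W_j^{10}(1-s_j),$$
with $a_j=0$ at vacant levels. To *inspect* a level is to mark it and, if it is occupied, to query $s_j$ and retire its group if $s_j\le1$. A *run* is a maximal interval of unmarked levels.

> **Algorithm 2: One step for a batch**
>
> Unmark all levels;
> **while** some run $I$ has $u:=\sum_{j\in I}a_j\ge1$ **do**
> &emsp;Obtain $u':=\sum_{j\in I}4^ja_j$;
> &emsp;Let $j^*$ be the integer nearest to $\log_4(u'/u)$, or any level of $I$ if this is undefined or outside $I$;
> &emsp;Inspect $j^*$, and then the lowest unmarked level of the batch, if there is one;
> **endwhile**
> For $p=1,\dots,13$, query $z_p:=\sum_{j\text{ occupied}}W_j^2\sum_{i\in C_j}g_{j,p}(i)x_i$;
> At each occupied level $j$, keep in $C_j$ the records with $g_{j,p}(i)\equiv\operatorname{round}(z_p/W_j^2)\pmod{W_j}$ for all $p$.

At the end, one query splits each open 1-cell into the last set that its group held and the rest.

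Each value $u$ or $u'$ costs one weighted query. An iteration creates or changes at most three runs, so it costs $O(1)$ queries, and a step has at most $J$ iterations. This gives the bound $O(J^2)$. The weights are at most $4^JW_J^{10}\le W_J^{11}$. From now on, assume that all groups are regular.

*Collisions.* For a group and a level $j$, let $Z$ be the sum of $x_ix_{i'}$ over ordered pairs of distinct records that share a $j$-cell. Call the group *crowded at $j$* if $Z>W_j^{-12}/2$. Since $\mathbb EZ\le4W_j^{-13}$, this has probability at most $8/W_j$. A set with sum $s$ and largest value $y$ satisfies
$$s(s-y)\le s^2-\sum_i x_i^2=\sum_{i\ne i'}x_ix_{i'}. \tag{3}$$
So if the group is not crowded at $j$, each of its $j$-cells with $s\ge1/2$ has $s-y\le W_j^{-12}$.

In a given step, let $h$ be the highest level whose scheduled group is crowded at that level, with $h=0$ if there is none. Then
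$$\Pr[h\ge j]\le\sum_{r\ge j}\frac8{W_r},\qquad \mathbb Eh\le\sum_{r\ge1}\frac{8r}{W_r}<\frac1{16}. \tag{4}$$
We have $a_j\ge-W_j^{10}$ at every level, because $s_j\le2$. For $j>h$, regularity gives $a_j\ge-W_j^{-2}$.

*Retirement.* Call an occupied level $j$ *due* if $s_j\le1-W_j^{-4}$. If $j>h$ is due, then every run containing $j$ has
$$u\ge W_j^6-\sum_{r<j}W_r^{10}-\sum_{r>j}W_r^{-2}\ge W_j^6-2W_j^5-1\ge1.$$
Hence $j$ is inspected before the loop ends, and its group retires.

*Decoding.* Let $j>h$ be occupied after the loop, and let $i_j$ be the largest record of $C_j$. The level is not due, so $s_j-x_{i_j}\le W_j^{-12}$ and $0\le1-x_{i_j}\le W_j^{-4}+W_j^{-12}$. Therefore
$$\Big|\sum_{i\in C_j}g_{j,p}(i)x_i-g_{j,p}(i_j)\Big|\le2W_j^{-3}.$$
The same holds at every occupied level $r>j$, and $W_r^2/W_j^2$ is a multiple of $W_j$. These errors contribute at most $\sum_r2/W_r<1$ to $z_p$. The levels below $j$ contribute at most $\sum_{r<j}2W_r^3\le4W_j^{3/2}$. Since $(1+4W_j^{3/2})/W_j^2<1/2$, rounding returns $g_{j,p}(i_j)$ modulo $W_j$. The group thus goes on to hold the $(j+1)$-cell of $i_j$.

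*Proof of point 1.* Call a level *low* if $a_j>W_j^{-2}$ at the start of the step. After $h$ iterations, the levels $1,\dots,h$ are marked. Consider a later iteration, with run $I$. The levels of $I$ that are not low have $|a_j|\le W_j^{-2}$, so they contribute less than $1/10$ in absolute value to each of $u$ and $u'$. As $u\ge1$, the run contains a low level. Moreover, $u'/u$ differs by a factor less than 2 from a weighted average of $4^j$ over the low levels of $I$. So $j^*$ lies between the first and last low levels of $I$, inclusive.

Give a run with $l$ low levels the potential $\max\{2l-1,0\}$. No inspection increases the total potential. Inspecting such a $j^*$ decreases it, because it either removes a low level or separates two. A step thus has at most $h+2\cdot\#\{\text{low levels}\}$ iterations.

A group that is low at level $j$ has $s_j<1-W_j^{-12}$. Its held set only shrinks, and $W_{j+2}^{-4}=W_j^{-16}$, so it is due from level $j+2$ on. It then retires the first time its level exceeds that step's $h$. Summed over all steps, the number of low levels is therefore at most $3J+\sum h$. By (4), the expected total number of iterations is $O(J)$.

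*Proof of point 2.* A group $G$ that retires while being split by the bits has succeeded. Otherwise let $i^*$ be the largest record of its open 1-cell. By (4), except with probability $1/16$, we have $h<j$ in the step in which $G$ is scheduled at level $j$, for every $j$.

On this event, the other records of the 1-cell sum to at most $W_1^{-12}$, and every set held by $G$ contains $i^*$. So only the last held set can be open. If it is open, then $G$ never retired, and this set is the $(J+1)$-cell of $i^*$. By regularity it has at least two records.

The bits determine $i^*$. Given the bits, the expected number of other records in its $(J+1)$-cell is at most $|G|W_J^{-13}$. By Markov's inequality, the probability that this cell has at least two and more than $|G|/W_J$ records is at most $2W_J^{-12}$. The total failure probability is below $1/2$. □

**III. Choosing the threshold:** Let $D=\lceil\log n\rceil$. A *random tree* places the records at distinct, uniformly random leaves of a complete binary tree of depth $D$. We identify a node with its set of records. Let $R_{i,t}$ be the sum of the other records in the depth-$t$ node containing $i$. Then
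$$\mathbb ER_{i,t}\le S/2^t. \tag{5}$$
Given the sum of a node, one query *expands* it, giving the sums of both children.

**Lemma 5** *Let $M>0$. With $O(S/M+\sqrt{S/M}\,\log n)$ queries in expectation, an attacker finds $S$ and two records, possibly equal, with values $M/4<\theta_0\le\theta$. Given $\kappa:=S/\theta_0$, the number $\rho$ of records exceeding $\theta$ has expectation at most $\sqrt\kappa$.*

*Proof.* Query $S$ and draw a random tree. In phase $r=1,2,\dots$, draw $\tau$ uniformly from $[S/2^r,S/2^{r-1}]$. Search depth first through the nodes with sum above $\tau$, and stop at the first such leaf. Its value is $\theta_0$. A phase fails exactly when $M\le\tau$. Hence $\theta_0>M/4$, and only phases with $2^r\le4S/M$ occur.

The expanded nodes that contain a record above $\tau$ lie on one path in the last phase, so there are at most $D$ of them. In any other expanded node, every record satisfies $x_i\le\tau<x_i+R_{i,t}$, where $t$ is the depth. For a fixed $i$ this has probability at most $2^{r-t}$, by (5). Each such node has sum above $S/2^r$. The expected number of them at depth $t$ is therefore at most $\min\{2^t,4^r/2^t\}$. Summing over depths and phases gives $O(S/M)$.

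Next, sample each record with probability $1/\sqrt\kappa$, obtaining a set $U$. Find all records of $U$ above $\theta_0$ by repeatedly halving the parts whose sum exceeds $\theta_0$. This costs at most $1+D\,x(U)/\theta_0$ queries, which has expectation $1+D\sqrt\kappa$. Let $\theta$ be the largest of $\theta_0$ and the values found. In decreasing order of value, all records above $\theta$ precede the first sampled record, so $\mathbb E\rho\le\sqrt\kappa$. □

**IV. The complete attack:** Let $J$ be the largest integer with $W_J^{44}\le\kappa$, so that $W_J>\kappa^{1/88}$. If there is no such $J\ge1$, line (a) below is omitted.

> **Algorithm 3: Full disclosure of the maximum**
>
> Obtain $\theta$ and $\kappa$ by Lemma 5, and draw a new random tree;
> Query the nodes of depth $t_0=\min\{D,\lceil\log\kappa\rceil\}$, and take them as the groups;
> **for** $t=t_0,\dots,D-1$ **do**
> &emsp;(a) Divide the light groups into batches of $J$, with at most one smaller batch. Run Lemma 4 on all batches in parallel, evaluating their next queries together by Lemma 3;
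> &emsp;(b) Split every open group between the two children of its depth-$t$ node;
> **endfor**
> **return** the largest of the record of value $\theta$ and the records in open groups.

**Lemma 6** *Let $n,k\ge2$, $x\ge0$ and $0<S\le kM$. Algorithm 3 always identifies a largest record, and its answers imply the value of this record and that no record exceeds it. It uses $O(k\log n/\log k)$ AVG queries in expectation.*

*Proof.* At the end, every open group is a single record, and every other record lies in a group with sum at most $\theta$. All these sums, and the value of the record equal to $\theta$, are linear consequences of the answers. This proves the first claim.

There are never more than $\kappa$ open groups. If (a) is omitted, then $\kappa=O(1)$ and the cost is $O(\log n)$. Otherwise, condition on $\theta$ and $\kappa$, and let $n_t$ be the number of open groups at the start of round $t$. At most $\rho$ batches contain an irregular group. Lemma 3 is called $O(J^2)$ times per round, with $K^2=W_J^{22}\le\sqrt\kappa$. Given its starting state, round $t$ therefore has expected cost
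$$O\big(n_t+J^2(\rho+\sqrt\kappa)\big). \tag{6}$$
We bound $\sum_tn_t$ by considering three kinds of open groups.

1. *Irregular groups and groups in a batch with one.* There are at most $J\rho$ per round.
2. *Regular groups with sum above $2\theta$.* Every record in such a group has $R_{i,t}>\theta$, which has probability at most $\kappa/2^t$ by (5). The expected number of these groups in round $t$ is thus at most $\kappa^2/2^{t+1}$. Over all rounds it is at most $\kappa$.
3. *Light groups in entirely regular batches.* A regular light group has at most one open descendant in the next round, and this is again regular and light. So the regular light groups form chains. The first groups of the chains are disjoint and open, so there are at most $\kappa$ chains. Each success ends its chain or divides the group size by at least $W_J$. In total there are at most $\kappa(1+88\log n/\log\kappa)$ successes. Each group of this kind succeeds with conditional probability at least $1/2$, so their expected total number is at most twice this.

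Now sum (6) over the at most $D$ rounds, and add the cost of the first two lines. Since $\mathbb E\rho\le\sqrt\kappa$, $J\le\log\log\kappa$ and $\kappa\le4n$, the total is $O(\kappa\log n/\log\kappa)$. Finally, $\kappa\le4k$. □

**Theorem 3** *There is a randomized attacker, given only $n$, $d$ and the lower end of the domain, with the following property. Let $2\le k\le n$, $0<S\le kM$ and $d=\varepsilon M$ with $0\le\varepsilon\le1/4$. Against every $d$-private auditor, the expected index of the first denial is $O(F(n,k,\varepsilon))$.*

*Proof.* It suffices to reach width 0 if $d=0$, and width below $d$ if $d>0$, on true answers. A $d$-private auditor cannot answer all queries of such a run. For $d=0$, use Lemma 6.

For $d>0$, obtain $S$ and $\theta_0$ by the first part of the proof of Lemma 5, at expected cost $O(k+\log n)$. Put
$$\delta=\min\{d/2,\theta_0/4\}\ge\varepsilon M/4,\qquad n'=\Big\lceil\frac{2S^2}{\theta_0\delta}\Big\rceil\le1+\frac{32k^2}{\varepsilon}.$$
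Then $\log\min\{n,n'\}=O(\log N)$. If $n'\ge n$, use Lemma 6 directly.

Otherwise repeat the following trial. Assign the records independently and uniformly to $n'$ buckets, and run Algorithm 3 on the bucket sums. They have total $S$ and maximum $M'\ge M$, so this costs $O(k\log N/\log k)$ queries in expectation. Halve the largest bucket repeatedly, keeping the heavier half, until one record of value $y$ remains. This costs at most $D$ queries. The answers now imply that the maximum lies in $[y,M']$. Stop if $M'-y\le\delta$.

The sum of $x_ix_{i'}$ over ordered pairs of distinct records sharing a bucket has expectation at most $S^2/n'\le\theta_0\delta/2$. With probability at least $1/2$ it is at most $\theta_0\delta$. In that case, (3) shows that the largest record of the largest bucket is at least $M'-\delta>M'/2$. The halving finds this record, and the trial stops. The expected number of trials is thus at most 2. □

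If $k=\lceil S/M\rceil\ge n^{\gamma}$ for some $\gamma>0$, then $F=O(k/\gamma)$. When also $d>0$ and $M+d<\beta$, the bound (2) matches this on *every* such data set, up to a factor $O(1/\gamma)$.

## 5 Conclusion

For auditors that protect the maximum against average queries, we determined the optimal time to first denial, in terms of $n$, the ratio $k$ and the relative margin $\varepsilon\le1/4$. No private auditor lasts longer than $O(F)$ queries in expectation against our attacker. Under the conditions of Theorem 1, Algorithm 1 lasts $\Omega(F)$ queries against each attacker on some data set.

The attack needs exact answers, and its constants are large. The guarantee for the auditor concerns what an attacker can deduce with certainty, and does not bound what she can guess from a prior. The optimal number of queries for deterministic attackers is left open.

## References

1. N. H. Bshouty: Optimal algorithms for the coin weighing problem with a spring scale. In COLT, 2009.
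2. N. H. Bshouty and H. Mazzawi: On parity check (0,1)-matrix over $\mathbb Z_p$. In SODA, 2011.
3. D. G. Cantor and W. H. Mills: Determination of a subset from certain combinatorial properties. Canad. J. Math., 18, 1966.
4. G. Cormode and S. Muthukrishnan: An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 55, 2005.
5. T. M. Cover: Broadcast channels. IEEE Trans. Inform. Theory, 18, 1972.
6. P. Erdős and A. Rényi: On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci., 8, 1963.
7. K. Fan and A. J. Hoffman: Lower bounds for the rank and location of the eigenvalues of a matrix. NBS Appl. Math. Ser., 39:117–130, 1954.
8. A. Fazeli, A. Vardy, and E. Yaakobi: Codes for distributed PIR with low storage overhead. In ISIT, 2015.
9. P. Indyk, E. Price, and D. P. Woodruff: On the power of adaptivity in sparse recovery. In FOCS, 2011.
10. K. Kenthapadi, N. Mishra, and K. Nissim: Simulatable auditing. In PODS, pp. 118–127, 2005.
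11. Y. Lavi: Vector packing and sharp bounds for matrices of bounded rank. arXiv:2612.02539, 2026.
12. Y. Li, L. Wang, X. S. Wang, and S. Jajodia: Auditing interval-based inference. In CAiSE, pp. 553–567, 2002.
13. B. Lindström: On a combinatorial problem in number theory. Canad. Math. Bull., 8, 1965.
14. H. Lu, J. Vaidya, V. Atluri, and Y. Li: Statistical database auditing without query denial threat. INFORMS J. Comput., 27, 2015.
15. S. U. Nabar, B. Marthi, K. Kenthapadi, N. Mishra, and R. Motwani: Towards robustness in query auditing. In VLDB, pp. 151–162, 2006.
16. T. V. Thong and L. Buttyán: Query auditing for protecting max/min values of sensitive attributes in statistical databases. In TrustBus, 2012.
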